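# Optimal control of a viscous Cahn–Hilliard system with dynamic boundary conditions by square integrable velocity fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking-type velocity control problem for the three-dimensional convective Cahn–Hilliard system with dynamic boundary conditions. Both viscosities are positive, the potentials are of logarithmic type with the surface potential dominating, and the initial datum is of class $H^2$ and separated from the pure phases. Colli, Gilardi and Sprekels derived adjoint-based optimality conditions for controls bounded in $L^\infty(Q)\cap H^1(0,T;L^3)$ and for costs that do not involve the chemical potential. We show that the state stays separated from the pure phases whenever the velocity lies in $L^\infty(0,T;L^2)$, and that no finite exponent in time suffices. Near every such velocity, the control-to-state operator is of class $C^2$ for the norm of $L^2(Q)$. This yields first- and second-order optimality conditions, with tracking of the chemical potential allowed, for every $L^2$-closed convex admissible set contained in $L^\infty(0,T;L^2)$. If the chemical potential is not tracked and the control cost is positive, they also hold without any control constraint. In both cases, if the control and the bulk order parameter have positive weights in the cost, then the optimal control is unique and the cost grows quadratically for a dense set of targets.

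## 1 Introduction

Throughout, $\Omega\subset\mathbb R^3$ is a bounded domain with smooth boundary $\Gamma$ and outer unit normal $\nu$. The symbols $\nabla_\Gamma$ and $\Delta_\Gamma$ stand for the surface gradient and the Laplace–Beltrami operator. Given $T>0$, we write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. Our subject is the following problem.

**(CP)** Minimize
$$
\begin{aligned}
\mathcal J:={}&\frac{\beta_1}2\int_Q|\mu-\hat\mu_Q|^2+\frac{\beta_2}2\int_\Sigma|\mu_\Gamma-\hat\mu_\Sigma|^2+\frac{\beta_3}2\int_Q|\rho-\hat\rho_Q|^2+\frac{\beta_4}2\int_\Sigma|\rho_\Gamma-\hat\rho_\Sigma|^2\\
&+\frac{\beta_5}2\int_\Omega|\rho(T)-\hat\rho_\Omega|^2+\frac{\beta_6}2\int_\Gamma|\rho_\Gamma(T)-\hat\rho_\Gamma|^2+\frac{\beta_7}2\int_Q|u|^2
\end{aligned}\tag{1.1}
$$
over $u\in\mathcal U_{ad}$, where the state solves
$$\partial_t\rho+u\cdot\nabla\rho-\Delta\mu=0,\qquad \tau_\Omega\partial_t\rho-\Delta\rho+f'(\rho)=\mu\quad\text{in }Q,\tag{1.2}$$
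$$\partial_t\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,\qquad \tau_\Gamma\partial_t\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma\quad\text{on }\Sigma,\tag{1.3}$$
$$\mu_\Gamma=\mu_{|\Sigma},\qquad\rho_\Gamma=\rho_{|\Sigma},\qquad(\rho,\rho_\Gamma)(0)=(\rho_0,\rho_{0|\Gamma}).\tag{1.4}$$
Let $Z$ be the space of all $w\in L^2(\Omega)^3$ with $\operatorname{div}w=0$ in $\Omega$ and $w\cdot\nu=0$ on $\Gamma$. We use the three spaces of velocities
$$\mathcal U:=L^2(0,T;Z),\qquad\mathcal U_\infty:=L^\infty(0,T;Z),\qquad\mathcal X:=\mathcal U\cap L^\infty(Q)^3\cap H^1(0,T;L^3(\Omega)^3).\tag{1.5}$$
Thus $\mathcal U_\infty$ consists of the flows with bounded kinetic energy. The admissible set $\mathcal U_{ad}$ is a closed convex subset of $\mathcal U$.

The system describes a stirred binary mixture that separates both inside a container and on its wall. Here $\rho$ is the order parameter, with pure phases $\pm1$, and $\mu$ is the chemical potential. The model case for $f$ and $f_\Gamma$ is
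$$f_{\log}(r)=c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\qquad c_1,c_2>0.\tag{1.6}$$

Problem (CP) was posed by Colli, Gilardi and Sprekels [7]. Their main theorem is a first-order necessary condition in terms of an adjoint state. It has two restrictions: $\mathcal U_{ad}$ is bounded in $\mathcal X$, and $\beta_1=\beta_2=0$. The first one goes back to the theory of the state system in [6], where the separation of $\rho$ from $\pm1$ is proved for $u\in H^1(0,T;L^{3/2})\cap L^\infty(0,T;L^3)$.

Double obstacle potentials and vanishing viscosities were taken up in [8] and [11]. Velocity control of nonlocal Cahn–Hilliard equations is treated in [18, 17], and a Brinkman–Cahn–Hilliard model in [5]. Second-order conditions for viscous Cahn–Hilliard systems with other kinds of control are found in [4, 9]. In [9], the control acts through an ordinary differential equation, which supplies the time derivative used for separation. For a nonviscous bulk–surface system, weak solutions with square integrable velocities are constructed in [12].

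We remove both restrictions of [7] under the same hypotheses (A1)–(A3) on the state system, and we add a second-order theory.

1. Every $u\in\mathcal U_\infty$ generates a separated state with bounded chemical potential, and the bounds do not depend on $T$ (Theorem 3.3). For (1.6), separation can fail for a velocity that is smooth in space and $s$-integrable in time for all $s<\infty$ (Theorem 3.4).
2. The control-to-state operator is of class $C^2$ on an open subset of $\mathcal U$ that contains $\mathcal U_\infty$ (Theorem 4.2).
3. First- and second-order necessary conditions hold for arbitrary weights $\beta_i\ge0$ whenever $\mathcal U_{ad}\subset\mathcal U_\infty$. If $\beta_1=\beta_2=0<\beta_7$, they also hold for $\mathcal U_{ad}=\mathcal U$, and for the other sets described in (A6)(b) below (Theorem 5.4).
4. For $\beta_7>0$, positivity of the Hessian on the critical cone at a stationary control in $\mathcal U_\infty$ implies local quadratic growth in $L^2(Q)$ (Theorem 5.5). In the two settings of item 3, and for $\beta_3,\beta_7>0$, uniqueness and global quadratic growth hold for a dense set of targets $\hat\rho_Q$ (Theorem 5.6).

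We do not treat vanishing viscosities. If $\beta_1+\beta_2>0$ and $\mathcal U_{ad}\not\subset\mathcal U_\infty$, our conditions apply only to those minimizers that belong to $\mathcal U_\infty$.

The central step is item 1, which is proved without differentiating the equations in time. Up to lower-order terms, $\mu$ is an average of the thermodynamic force with respect to a Markov resolvent. Barriers show that, outside a thin boundary layer, this force is asymptotically no larger than $\sup|\mu|$. Mass conservation keeps it bounded on a set of definite measure, so the averaging is a strict contraction.

The maximum principle for such a resolvent was exploited by Novick-Cohen and Pego [14] for a viscous diffusion equation. Comparison arguments for the viscous Cahn–Hilliard equation appear in Miranville and Zelik [13], and the contraction mechanism is Doeblin's. That unconstrained optimal controls may be bounded although general controls are not is known for semilinear equations, see Casas and Wachsmuth [2].

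Section 2 lists the assumptions and solves the state system for $u\in\mathcal U$. Section 3 deals with separation, Section 4 with differentiability, and Section 5 with (CP). The letters $c,C$ denote positive constants that may change from line to line, $\mathbf 1_E$ is the characteristic function of $E$, and $\langle\cdot,\cdot\rangle$ denotes duality pairings.

## 2 General assumptions and the state system

We identify a pair $(v,v_\Gamma)$ with the function on $\overline\Omega$ that equals $v$ in $\Omega$ and $v_\Gamma$ on $\Gamma$, and we call it $v$ again. Let $m$ be the sum of the volume measure on $\Omega$ and the surface measure on $\Gamma$. We put $\mathcal L^s:=L^s(\overline\Omega,m)$ and
$$\mathcal H:=\mathcal L^2,\quad\mathcal V:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma=v_{|\Gamma}\},\quad\mathcal W:=\mathcal V\cap\big(H^2(\Omega)\times H^2(\Gamma)\big).$$
The norms of $\mathcal L^s$ and $L^s(\Omega)^3$ are written $\|\cdot\|_s$, and $(\cdot,\cdot)$ is the scalar product of $\mathcal H$. Mean values refer to $m$. The space
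$$\mathcal Y:=H^1(0,T;\mathcal H)\cap L^2(0,T;\mathcal W)$$
embeds continuously in $C^0([0,T];\mathcal V)$ and compactly in $C^0([0,T];\mathcal H)$, see [19].

Our hypotheses are the following.

**(A1)** $\rho_0\in\mathcal W$ and $\|\rho_0\|_\infty<1$.

**(A2)** $\tau_\Omega>0$ and $\tau_\Gamma>0$.

**(A3)** $f,f_\Gamma\in C^3(-1,1)$, with $f'=b_\Omega+\pi_\Omega$, $f'_\Gamma=b_\Gamma+\pi_\Gamma$ and $\pi_\Omega,\pi_\Gamma\in C^2[-1,1]$. The functions $b_\Omega,b_\Gamma$ are nondecreasing, vanish at $0$, and tend to $\pm\infty$ at $\pm1$. Moreover, $|b_\Omega|\le\gamma_1|b_\Gamma|+\gamma_2$ for some $\gamma_1,\gamma_2>0$.

**(A4)** $\beta_1,\dots,\beta_7\ge0$, and the six targets in (1.1) are square integrable.

**(A5)** $\mathcal U_{ad}$ is a nonempty, closed and convex subset of $\mathcal U$.

**(A6)** At least one of the following holds.

- (a) $\mathcal U_{ad}\subset\mathcal U_\infty$.
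- (b) $\beta_1=\beta_2=0<\beta_7$, and there is $u^0\in\mathcal U_\infty$ such that $\mathbf 1_Eu^0+(1-\mathbf 1_E)u\in\mathcal U_{ad}$ for all $u\in\mathcal U_{ad}$ and all measurable $E\subset(0,T)$.

**Remark 2.1.** The monotonicity in (A3) is not spelled out in [7], but it is assumed in [6], on which [7] relies. The admissible set of [7] satisfies (A5) and (A6)(a). So do the sets defined by $|u|\le\overline U$ alone, with $0\le\overline U\in L^\infty(Q)$, or by $\|u(t)\|_2\le R$ alone. The condition on $\mathcal U_{ad}$ in (b) holds with $u^0=0$ for $\mathcal U$, for balls in $\mathcal U$ centered at $0$, and for constraints $u(t)\in U(t)$ with closed convex sets $U(t)\ni0$.

We write $\tau,F,b,\pi$ for the objects that equal $\tau_\Omega,f,b_\Omega,\pi_\Omega$ in $\Omega$ and $\tau_\Gamma,f_\Gamma,b_\Gamma,\pi_\Gamma$ on $\Gamma$. Define $A:\mathcal V\to\mathcal V^*$ by
$$\langle Av,z\rangle=a(v,z):=\int_\Omega\nabla v\cdot\nabla z+\int_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma z_\Gamma .$$
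For $v\in\mathcal W$ we have $Av=(-\Delta v,\partial_\nu v-\Delta_\Gamma v_\Gamma)$. By transposition, $A$ also maps $\mathcal H$ into $\mathcal W^*$.

We recall [6, Lem. 3.1]: if $\gamma:\mathbb R\to\mathbb R$ is nondecreasing and Lipschitz, $v\in\mathcal V$, and $Av+(0,\gamma(v_\Gamma))=g\in\mathcal H$, then $v\in\mathcal W$ and
$$\|v\|_{\mathcal W}+\|\gamma(v_\Gamma)\|_{L^2(\Gamma)}\le C(\|v\|_{\mathcal V}+\|g\|_2),\tag{2.1}$$
where $C$ depends only on $\Omega$. In particular, $A$ is self-adjoint in $\mathcal H$ with domain $\mathcal W$. The embedding $\mathcal W\subset C^0(\overline\Omega)$ is compact, and Agmon's inequality gives
$$\|v\|_\infty\le C\|v\|_{\mathcal W}^{3/4}\|v\|_2^{1/4}.\tag{2.2}$$

For $w\in Z$, the convection term is defined by $\langle B(w,v),z\rangle:=\int_\Omega v\,w\cdot\nabla z$. It satisfies
$$\|B(w,v)\|_{\mathcal V^*}\le\|w\|_2\|v\|_\infty,\qquad\|B(w,v)\|_{\mathcal W^*}\le C\|w\|_2\|v\|_3 .\tag{2.3}$$
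If $v\in\mathcal V$ and $z\in\mathcal W$, then $vz\in H^1(\Omega)$, and therefore
$$\langle B(w,v),z\rangle=-\int_\Omega z\,w\cdot\nabla v.\tag{2.4}$$
Hence $B(w,v)=(-w\cdot\nabla v,0)$ whenever this pair belongs to $\mathcal H$.

A *solution* to (1.2)–(1.4) is a pair $(\mu,\rho)\in L^2(0,T;\mathcal V)\times\mathcal Y$ such that $|\rho|<1$ a.e., $b(\rho)\in L^2(0,T;\mathcal H)$, and
$$\partial_t\rho+A\mu=B(u,\rho),\tag{2.5}$$
$$\tau\partial_t\rho+A\rho+F'(\rho)=\mu,\qquad\rho(0)=\rho_0.\tag{2.6}$$
Testing (2.5) by $1$ shows that $\rho(t)$ has the same mean value $m_0\in(-1,1)$ as $\rho_0$. We fix some $r_0\in(|m_0|,1)$. The next result is contained in [6, Thms. 2.3, 2.6, 2.8].

**Theorem 2.2.** *Assume (A1)–(A3). For every $u\in\mathcal X$ there is a solution such that*
$$\mu\in L^\infty(0,T;\mathcal W),\qquad\rho\in H^1(0,T;\mathcal V)\cap L^\infty(0,T;\mathcal W)\cap C^0(\overline Q),\qquad\max_{\overline Q}|\rho|<1.$$

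We use it only qualitatively, together with an approximation. The space $Z$ has an orthonormal basis of smooth compactly supported fields. By truncating the expansion and mollifying in time, every $u\in\mathcal U$ is approximated in $\mathcal U$ by elements of $\mathcal X$, with no increase of the norms in $\mathcal U$ and $\mathcal U_\infty$.

**Theorem 2.3.** *Assume (A1)–(A3). For every $u\in\mathcal U$ there is a unique solution $\mathcal S(u)=(\mu,\rho)$. The operator $\mathcal S:\mathcal U\to L^2(0,T;\mathcal V)\times\mathcal Y$ is weakly sequentially continuous. If $\|u_1\|_{\mathcal U},\|u_2\|_{\mathcal U}\le R$, then the associated states satisfy*
$$\|\rho_1-\rho_2\|_{C^0([0,T];\mathcal H)}\le C_R\|u_1-u_2\|_{L^1(0,T;Z)}.\tag{2.7}$$

*Proof.* We first take $u\in\mathcal X$ with $\|u\|_{\mathcal U}\le R$ and estimate the solution of Theorem 2.2.

**First a priori estimate.** Let $\mathcal E(v):=\frac12a(v,v)+\int F(v)\,dm$, and note that $F$ is bounded below. We test (2.5) by $\mu$ and (2.6) by $\partial_t\rho$. Since $|\rho|\le1$, Young's inequality gives
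$$\mathcal E(\rho(t))+\int_0^t\Big(\tfrac12a(\mu,\mu)+(\tau\partial_t\rho,\partial_t\rho)\Big)\le\mathcal E(\rho_0)+\tfrac12\|u\|_{\mathcal U}^2.\tag{2.8}$$

**Second a priori estimate.** As in [13], we use the inequality $b(r)(r-m_0)\ge c|b(r)|-C$, which follows by distinguishing $|r|\le r_0$ from $|r|>r_0$. Testing (2.6) by $\rho-m_0$ and applying Poincaré's inequality, we find
$$\|b(\rho)\|_1\le C\big(1+\|\partial_t\rho\|_2+a(\mu,\mu)^{1/2}\big).$$
Testing (2.6) by $1$ gives the same bound for the mean value of $\mu$. Hence $\mu$ is bounded in $L^2(0,T;\mathcal V)$.

**Third a priori estimate.** We have $A\rho+b(\rho)=g:=\mu-\tau\partial_t\rho-\pi(\rho)$. We test this by $(b_\Omega(\rho),b_\Omega(\rho_\Gamma))\in\mathcal V$. By (A3), $b_\Gamma b_\Omega\ge c\,b_\Omega^2-C$, so that $\|b_\Omega(\rho)\|_{L^2(\Omega)}\le C(1+\|g\|_2)$. Next we apply (2.1) with a function $\gamma$ that agrees with $b_\Gamma$ on the range of $\rho$. Altogether,
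$$\|\mu\|_{L^2(0,T;\mathcal V)}+\|\rho\|_{\mathcal Y}+\|b(\rho)\|_{L^2(0,T;\mathcal H)}\le C_R.\tag{2.9}$$

**Existence.** Let $u_n\rightharpoonup u$ in $\mathcal U$, and let $(\mu_n,\rho_n)$ be associated solutions obeying (2.9). A subsequence converges weakly to some $(\mu,\rho)$, with $\rho_n\to\rho$ a.e. Fatou's lemma gives $|\rho|<1$ a.e., and then $b(\rho_n)\rightharpoonup b(\rho)$ in $L^2(0,T;\mathcal H)$. Since $|\rho_n|\le1$, also $\rho_nu_n\rightharpoonup\rho u$ in $L^2(Q)^3$. So $(\mu,\rho)$ is a solution and obeys (2.9). Choosing $u_n\in\mathcal X$ proves existence. Once uniqueness is known, the same argument proves weak continuity.

**Uniqueness and stability.** Put $\rho:=\rho_1-\rho_2$ and $u:=u_1-u_2$. Let $N$ be the inverse of $A$ on functions with mean value zero, and let $y:=a(N\rho,N\rho)+(\tau\rho,\rho)$. We test the differences of (2.5) and (2.6) by $N\rho$ and $\rho$, respectively. The monotonicity of $b$ and (2.3) yield
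$$\tfrac12y'+a(\rho,\rho)\le Cy+\langle B(u_1,\rho)+B(u,\rho_2),N\rho\rangle\le Cy+C\|u_1\|_2\|\rho\|_{\mathcal V}\|\rho\|_2+\|u\|_2\,y^{1/2}.$$
Thus $y'\le C(1+\|u_1\|_2^2)y+2\|u\|_2y^{1/2}$, and Gronwall's lemma gives (2.7). Finally, $\rho$ determines $\mu$ through (2.6). ∎

## 3 The separation property

The symmetric operator $G:=(\tau^{-1}+A)^{-1}$ is an isomorphism from $\mathcal H$ onto $\mathcal W$, from $\mathcal V^*$ onto $\mathcal V$, and from $\mathcal W^*$ onto $\mathcal H$. Testing by the negative part shows that it preserves nonnegativity. The operator $Kg:=G(\tau^{-1}g)$ is therefore order preserving, and
$$K1=1,\qquad\|Kg\|_\infty\le\|g\|_\infty,\qquad\|Kg\|_\infty\le C\|g\|_2,\qquad GAv=v-Kv.\tag{3.1}$$
By eliminating $\partial_t\rho$, we see that, given (2.6), equation (2.5) is equivalent to
$$\mu=\mathcal M(\rho,u):=KF'(\rho)+KA\rho+GB(u,\rho).\tag{3.2}$$
We measure the last two terms by the seminorm
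$$[v]:=\|KAv\|_\infty+\sup\big\{\|GB(w,v)\|_\infty:\ w\in Z,\ \|w\|_2\le1\big\}.$$

**Lemma 3.1.** *Every $v\in\mathcal W$ satisfies*
$$\|KAv\|_\infty\le C\|v\|_{\mathcal W}^{3/4}\|v\|_\infty^{1/4},\tag{3.3}$$
$$[v]\le C\|v\|_{\mathcal W}.\tag{3.4}$$
*If also $Av\in\mathcal L^4$, then $v\in W^{2,4}(\Omega)$, $v_\Gamma\in W^{2,4}(\Gamma)$, and*
$$[v]\le C\big(\|v\|_\infty+\|Av\|_4\big)^{4/5}\|v\|_\infty^{1/5}.\tag{3.5}$$

*Proof.* Let $v^1$ be the harmonic extension of $v_\Gamma$, and let $v^0:=v-v^1$. Both belong to $\mathcal W$, both are bounded in modulus by $2\|v\|_\infty$, and $\|v^0\|_{H^2(\Omega)}\le C\|v\|_{\mathcal W}$. Since $Av^1$ vanishes in $\Omega$ and $Av^0=(-\Delta v,\partial_\nu v^0)$, we have
$$KAv=\tau_\Omega^{-1}GAv^0+\tau_\Gamma^{-1}GAv^1+(\tau_\Gamma^{-1}-\tau_\Omega^{-1})\,G(0,\partial_\nu v^0).$$
By (3.1), the first two terms are bounded by $C\|v\|_\infty$. By the trace and interpolation inequalities, the third is bounded by
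$$C\|\partial_\nu v^0\|_{L^2(\Gamma)}\le C\|v^0\|_{H^2(\Omega)}^{3/4}\|v^0\|_{L^2(\Omega)}^{1/4}.$$
This proves (3.3).

Next let $\varphi\in\mathcal H$ be nonnegative with $\|\varphi\|_1=1$, and put $z:=G\varphi\ge0$. Testing $(\tau^{-1}+A)z=\varphi$ by $z_k:=\min\{z,k\}$ gives $\|z_k\|_{\mathcal V}^2\le Ck$ for all $k>0$. Sobolev's inequality then yields $k^2|\Omega\cap\{z>k\}|^{1/3}\le Ck$, that is, $\|z\|_{L^{3,\infty}(\Omega)}\le C$. We now use (2.4), Hölder's inequality in Lorentz spaces [15], and the embedding $H^1(\Omega)\subset L^{6,2}(\Omega)$ [16]:
$$|(GB(w,v),\varphi)|=\Big|\int_\Omega z\,w\cdot\nabla v\Big|\le C\|w\|_2\|z\|_{L^{3,\infty}(\Omega)}\|\nabla v\|_{L^{6,2}(\Omega)}\le C\|w\|_2\|v\|_{\mathcal W}.$$
As $\varphi$ is arbitrary, (3.4) follows.

Finally, let $Av\in\mathcal L^4$ and $X:=\|v\|_\infty+\|Av\|_4$. Then $\|v\|_{\mathcal W}\le CX$, so $\partial_\nu v$ has norm at most $CX$ in $H^{1/2}(\Gamma)\subset L^4(\Gamma)$. Elliptic $L^4$ theory, first on $\Gamma$ and then for the Dirichlet problem in $\Omega$, gives
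$$\|v_\Gamma\|_{W^{2,4}(\Gamma)}+\|v\|_{W^{2,4}(\Omega)}\le CX.$$
Since $W^{2,4}(\Omega)\subset C^{1,1/4}(\overline\Omega)$, interpolation between Hölder spaces yields $\|\nabla v\|_\infty\le CX^{4/5}\|v\|_\infty^{1/5}$. By (2.4), $\|GB(w,v)\|_\infty\le C\|w\|_2\|\nabla v\|_\infty$. Together with (3.3), this proves (3.5). ∎

**Lemma 3.2.** *For every $c_0>0$ there is $\theta\in(0,1)$ such that $K\mathbf 1_E\ge\theta$ on $\overline\Omega$ for all measurable $E\subset\overline\Omega$ with $m(E)\ge c_0$.*

*Proof.* The set of all $g$ with $0\le g\le1$ and $\int g\,dm\ge c_0$ is weakly compact in $\mathcal H$. Its image under $K$ is therefore compact in $C^0(\overline\Omega)$. So it suffices to show that each $v=Kg$ in this image is positive on $\overline\Omega$.

We have $v\ge0$, $v\not\equiv0$, and $Av=\tau^{-1}(g-v)\in\mathcal L^\infty$. By Lemma 3.1, $v\in W^{2,4}(\Omega)\subset C^1(\overline\Omega)$. Since $-\Delta v+v/\tau_\Omega\ge0$, the strong maximum principle gives $v>0$ in $\Omega$.

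Suppose that $v(x_0)=0$ for some $x_0\in\Gamma$. Hopf's lemma gives $\partial_\nu v(x_0)<0$. By continuity,
$$\Delta_\Gamma v_\Gamma\le\partial_\nu v+v_\Gamma/\tau_\Gamma<0\quad\text{a.e. near }x_0.$$
Thus $v_\Gamma$ is superharmonic near its minimum point $x_0$, and hence constant there. This contradicts the strict inequality. ∎

We also need the semigroup $P_t:=e^{-t\tau^{-1}A}$. It is associated with the Dirichlet form $a$ on $L^2(\overline\Omega,\tau m)$, so it is a symmetric Markov semigroup. Such semigroups are contractive in $L^s$ for $1\le s\le\infty$ and analytic for $1<s<\infty$ [10, Thms. 1.4.1, 1.4.2]. Hence
$$\|P_tv\|_\infty\le\|v\|_\infty,\qquad\|P_tv\|_{\mathcal W}\le C\|v\|_{\mathcal W},\qquad\|AP_tv\|_s\le Ct^{-1}\|v\|_s\quad(s=2,4).\tag{3.6}$$
With (3.5), this gives
$$[P_tv]\le Ct^{-4/5}\|v\|_\infty\qquad\text{for }0<t\le2.\tag{3.7}$$

Let $D:=\tau\partial_t+A$. For $s=2,4$ we set
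$$\mathcal Y_s:=\{\xi\in\mathcal Y:\ \xi(0)=0,\ D\xi\in L^2(0,T;\mathcal L^s)\},$$
with the norm $\|D\xi\|_{L^2(0,T;\mathcal L^s)}$. By linear parabolic theory in Hilbert spaces, $D:\mathcal Y_s\to L^2(0,T;\mathcal L^s)$ is an isomorphism, and
$$\|\xi(t)\|_2+\|\xi\|_{H^1(0,t;\mathcal H)\cap L^2(0,t;\mathcal W)}\le C_T\|D\xi\|_{L^2(0,t;\mathcal H)}\qquad(0<t\le T).\tag{3.8}$$
Moreover, we have the continuous embedding
$$\mathcal Y_4\subset C^0(\overline Q).\tag{3.9}$$
Indeed, (2.2) and (3.6) give $\|P_tv\|_\infty\le C_Tt^{-3/4}\|v\|_2$. The Riesz–Thorin theorem then gives $\|P_tv\|_\infty\le C_Tt^{-3/8}\|v\|_4$. As $t^{-3/8}\in L^2(0,T)$, Duhamel's formula bounds $\|\xi(t)\|_\infty$ by $C_T\|\xi\|_{\mathcal Y_4}$. Continuity follows by density, since $\xi\in C^0([0,T];\mathcal W)$ when $D\xi\in C^1([0,T];\mathcal L^4)$.

**Theorem 3.3.** *Assume (A1)–(A3), and let $\|u\|_{\mathcal U_\infty}\le R$. Then $(\mu,\rho)=\mathcal S(u)$ satisfies $\rho\in C^0(\overline Q)$ and*
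$$\operatorname*{ess\,sup}_{0<t<T}\|\mu(t)\|_\infty\le C(1+R)^5,\qquad\max_{\overline Q}|\rho|\le\rho^*<1.\tag{3.10}$$
*The constant $C$ depends only on $\Omega$, the viscosities, the potentials and $\rho_0$. The number $\rho^*$ depends only on these data and on $R$.*

*Proof.* By approximation and the weak continuity of $\mathcal S$, it suffices to prove the two bounds for $u\in\mathcal X$. In the general case they then show that $D\rho$ is bounded, and (3.9), applied to $\rho-P_t\rho_0$, gives the continuity of $\rho$.

So let $u\in\mathcal X$. By Theorem 2.2, the number
$$M:=\max\Big\{M_0,\ \operatorname*{ess\,sup}_{0<t<T}\|\mu(t)-\pi(\rho(t))\|_\infty\Big\}$$
is finite. Here $M_0\ge1$ is a large constant, depending only on the data, that exceeds $|b_\Omega(r)|$ and $|b_\Gamma(r)|$ for $|r|\le\|\rho_0\|_\infty$. The constants below do not depend on $M$, $R$ or $T$. We write out only upper bounds. The lower ones follow by passing to $(-\mu,-\rho)$ and the potentials $F(-r)$.

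We use the following comparison principle. If $\sigma\in C^\infty(\overline\Omega)$ satisfies
$$\sigma\ge\rho_0,\qquad A\sigma+b(\rho)\ge M\ \text{ wherever }\rho>\sigma,\tag{3.11}$$
then $\rho\le\sigma$ on $\overline Q$. Indeed, $D(\rho-\sigma)\le0$ where $\rho>\sigma$, and we may test by $(\rho-\sigma)^+$. Each of the three barriers below satisfies $\sigma\ge k>\|\rho_0\|_\infty$, by the choice of $M_0$.

**First barrier.** Choose $k\in(0,1)$ with $\min\{b_\Omega(k),b_\Gamma(k)\}=M$. Then $\sigma\equiv k$ satisfies (3.11). By (A3),
$$\rho\le k,\qquad b_\Omega(\rho)\le\max\{M,\gamma_1M+\gamma_2\}\le CM.\tag{3.12}$$

**Second barrier.** Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. Choose $k$ with $b_\Gamma(k)=M+4\sqrt M$, and put
$$\zeta:=e^{-2\sqrt M d},\qquad\sigma:=k+2(1-\zeta).$$
On $\Gamma$ we have $\sigma=k$ and $A\sigma=\partial_\nu\sigma=-4\sqrt M$, so (3.11) holds there.

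At a point of $Q$ where $\rho>\sigma$, we have $b_\Omega(\rho)\ge0$ and $\zeta>1/2$. If $M_0$ is large, such a point is so close to $\Gamma$ that $|\nabla d|=1$, and
$$-\Delta\sigma=2\zeta\,(4M-2\sqrt M\Delta d)\ge M.$$
Hence $\rho\le\sigma$. In particular,
$$b_\Gamma(\rho_\Gamma)\le M+4\sqrt M\quad\text{on }\Sigma.\tag{3.13}$$

**Third barrier.** Given $\delta>0$, fix $\chi\in C^\infty(\overline\Omega)$ such that $\chi\ge0$, $\chi=1$ on $\Gamma$, and $S:=\Omega\cap\{\chi>0\}$ has volume at most $\delta$. Put $C_\delta:=\sup_\Omega|\Delta\chi|$, choose $k$ with $b_\Omega(k)=M+C_\delta$, and let $\sigma:=k+\chi$. Then (3.11) holds in $\Omega$, and its second condition is void on $\Gamma$, where $\sigma>1$. Therefore
$$b_\Omega(\rho)\le M+C_\delta\quad\text{in }(\Omega\setminus S)\times(0,T).\tag{3.14}$$

**The singular term.** Let $E(t):=\{x\in\overline\Omega:\rho(x,t)\le r_0\}$. Since $\rho\ge-1$ has mean value $m_0$,
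$$m(E(t))\ge c_0:=\tfrac12(r_0-|m_0|)\,m(\overline\Omega).$$
On $E(t)$ we have $b(\rho)\le C$. So (3.12)–(3.14) give, on all of $\overline\Omega$,
$$b(\rho(t))\le(M+4\sqrt M+C_\delta)(1-\mathbf 1_{E(t)})+C+CM\mathbf 1_S ,$$
with $C$ independent of $\delta$. We apply $K$ and use (3.1) and Lemma 3.2:
$$Kb(\rho(t))\le(1-\theta)(M+4\sqrt M+C_\delta)+C+CM\delta^{1/2}.$$
Now we fix $\delta$ with $C\delta^{1/2}\le\theta/4$ and note that $4\sqrt M\le\theta M/4+C$. Together with the corresponding lower bound, this yields
$$\|Kb(\rho(t))\|_\infty\le(1-\theta/2)M+C.\tag{3.15}$$

**The remaining terms.** By (3.12), (3.13) and their lower counterparts, $g:=\tau^{-1}D\rho$ satisfies $\|g(t)\|_\infty\le CM$ for a.e. $t$. Let $\varepsilon:=1/M$. For $t\ge\varepsilon$ and $0<\kappa\le1$, Duhamel's formula gives
$$P_\kappa\rho(t)=P_{\kappa+\varepsilon}\,\rho(t-\varepsilon)+\int_0^\varepsilon P_{\kappa+s}\,g(t-s)\,ds .$$
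The integral converges in $\mathcal W$, where $[\cdot]$ is continuous by (3.4). Hence (3.7) implies
$$[P_\kappa\rho(t)]\le C(\varepsilon^{-4/5}+\varepsilon^{1/5}M)\le CM^{4/5}.$$
For $t<\varepsilon$ we start from time $0$ and use $[P_{\kappa+t}\rho_0]\le C\|\rho_0\|_{\mathcal W}$, which gives the same bound. For a.e. $t$ we have $\rho(t)\in\mathcal W$, and then $P_\kappa\rho(t)\to\rho(t)$ in $\mathcal W$ as $\kappa\searrow0$. Thus
$$[\rho(t)]\le CM^{4/5}\quad\text{for a.e. }t.\tag{3.16}$$

**Conclusion.** We insert (3.15) and (3.16) in (3.2). Either $M=M_0$, or
$$M\le(1-\theta/2)M+C+C(1+R)M^{4/5}.$$
In both cases $M\le C(1+R)^5$. Since $b_\Omega$ and $b_\Gamma$ blow up at $1$, the number $k$ in (3.12) is at most some $\rho^*<1$ that depends only on the data and $R$. ∎

Boundedness in time cannot be replaced by any finite integrability, however smooth the velocity is in space.

**Theorem 3.4.** *Let $\tau_\Omega=\tau_\Gamma=1$ and $f=f_\Gamma=f_{\log}$. There are $x_0\in\Omega$, $t_0\in(0,T)$, $\rho_0\in C^\infty(\overline\Omega)$ satisfying (A1), $w\in Z\cap C_c^\infty(\Omega)^3$, and $\lambda\in\bigcap_{s<\infty}L^s(0,T)$ with the following property. The order parameter associated with $u(x,t)=\lambda(t)w(x)$ is continuous on $\overline\Omega\times[0,t_0)$, and $\rho(x_0,t)\to1$ as $t\nearrow t_0$.*

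*Proof.* Here $K=G$, and we take $b(r)=c_1\ln\frac{1+r}{1-r}$.

**Choice of the data.** Take $w\in Z\cap C_c^\infty(\Omega)^3$ and $\sigma\in C_c^\infty(\Omega)$ with $0\le\sigma\le1$ and $w\cdot\nabla\sigma\not\equiv0$. The operator $v\mapsto KB(w,v)$ is bounded from $\mathcal V$ to $\mathcal W$ and from $\mathcal H$ to $\mathcal V$. By (2.2),
$$\|KB(w,v)\|_\infty\le C\|v\|_{\mathcal V}^{3/4}\|v\|_2^{1/4}.\tag{3.17}$$
Since $K$ is injective, the continuous function $KB(w,\sigma)$ is nonzero at some $x_0\in\Omega$.

Let $\chi\in C_c^\infty(\mathbb R^3)$ satisfy $0\le\chi\le1=\chi(0)$, and put
$$\rho_1(x):=\sigma(x)+(1-\sigma(x))\,\chi((x-x_0)/\varepsilon).$$
Then $0\le\rho_1\le1=\rho_1(x_0)$ and $\|\rho_1-\sigma\|_{\mathcal V}=O(\varepsilon^{1/2})$. By (3.17), we can fix $\varepsilon$ so that $g:=KB(w,\rho_1)$ does not vanish at $x_0$. After multiplying $w$ by a constant, $g(x_0)=3$. We then fix $\kappa>0$ so large that $\omega(x):=\kappa|x-x_0|^2$ satisfies $g+\omega\ge2$ on $\overline\Omega$.

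For small $t_0>0$ we define
$$\rho_0:=\rho_1-t_0,\qquad\ell(t):=\ln\frac1{t_0-t},\qquad\lambda:=(c_1+1)\,\ell\ \text{ on }[0,t_0),\qquad\lambda:=0\ \text{ on }[t_0,T].$$
From now on, constants do not depend on $t_0$.

**Estimate of the convection term.** Theorem 2.2 and (2.8) apply on $[0,t_1]$ for every $t_1<t_0$. Since $\mathcal E(\rho_0)$ and $\|u\|_{\mathcal U}$ remain bounded as $t_0\searrow0$, we obtain $\|\rho(t)\|_{\mathcal V}\le C$ and $\|\rho(t)-\rho_1\|_2\le Ct_0^{1/2}$ for $t<t_0$. If $t_0$ is small, (3.17) thus gives $KB(w,\rho(t))\ge g-1$. As long as $\rho\ge-1/2$ on $\overline\Omega$, it follows from (3.1) and (3.2) that
$$D\rho+b(\rho)=\mu-\pi(\rho)\ge\lambda(g-1)-C.$$

**A subsolution.** Let
$$\underline\rho(t):=\rho_1-(t_0-t)-\omega\int_0^t\lambda .$$
Then $\underline\rho(0)=\rho_0$. For small $t_0$ we have $-1/4\le\underline\rho(t)\le1-(t_0-t)$, and hence
$$D\underline\rho+b(\underline\rho)\le C-\lambda\omega+c_1\ell .$$
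As long as $\rho\ge-1/2$, we conclude that
$$D(\rho-\underline\rho)+b(\rho)-b(\underline\rho)\ge\lambda-c_1\ell-C\ge\ln(1/t_0)-C\ge0,$$
again for small $t_0$. Testing by $(\underline\rho-\rho)^+$ gives $\rho\ge\underline\rho\ge-1/4$ on this time interval. By continuity, the interval is all of $[0,t_0)$. In particular, $\rho(x_0,t)\ge1-(t_0-t)$. ∎

## 4 Fréchet differentiability of the control-to-state operator

In this section we assume (A1)–(A3) and fix $\bar u\in\mathcal U_\infty$. We put $(\bar\mu,\bar\rho):=\mathcal S(\bar u)$ and $\psi:=F''(\bar\rho)$, which is bounded by Theorem 3.3. The linearized system with general right-hand sides is
$$\partial_t\xi+A\eta-B(\bar u,\xi)=g_1,\qquad D\xi+\psi\xi-\eta=g_2,\qquad\xi(0)=0.\tag{4.1}$$
We also define
$$\mathcal T\xi:=KA\xi+K(\psi\xi)-\psi\xi+GB(\bar u,\xi).$$

**Theorem 4.1.** *For $s=2,4$, the operator $D-\mathcal T:\mathcal Y_s\to L^2(0,T;\mathcal L^s)$ is an isomorphism. The map $(\eta,\xi)\mapsto(g_1,g_2)$ given by (4.1) is an isomorphism from $L^2(0,T;\mathcal H)\times\mathcal Y_2$ onto $L^2(0,T;\mathcal W^*)\times L^2(0,T;\mathcal H)$.*

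*Proof.* We use (3.1), (3.3), (2.3), the embedding $\mathcal V\subset\mathcal L^4$, and then (2.2). For every $\varepsilon>0$ and a.e. in time,
$$\|\mathcal T\xi\|_4\le C\|\xi\|_{\mathcal W}^{3/4}\|\xi\|_\infty^{1/4}\le\varepsilon\|\xi\|_{\mathcal W}+C_\varepsilon\|\xi\|_2.\tag{4.2}$$
Since $\mathcal Y\subset L^2(0,T;\mathcal H)$ is compact, $\mathcal T:\mathcal Y_2\to L^2(0,T;\mathcal L^4)$ is compact. So $D-\mathcal T$ is a Fredholm operator of index zero for both values of $s$.

If $D\xi=\mathcal T\xi$, then (3.8) and (4.2), with small $\varepsilon$, give $\|\xi(t)\|_2^2\le C\int_0^t\|\xi\|_2^2$. Hence $\xi=0$, which proves the first claim.

The map in the second claim is bounded by (2.3). Eliminating $\partial_t\xi$ as in (3.2) shows that (4.1) is equivalent to
$$(D-\mathcal T)\xi=Gg_1+g_2-Kg_2,\qquad\eta=D\xi+\psi\xi-g_2.$$
So the second claim follows from the first. ∎

As in [9], differentiability is obtained from the implicit function theorem. The embedding (3.9) allows us to perturb the control in $\mathcal U$ without losing separation.

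**Theorem 4.2.** *Assume (A1)–(A3). There is an open set $\mathcal O\subset\mathcal U$ containing $\mathcal U_\infty$ such that*
$$\mathcal S:\mathcal O\to L^2(0,T;\mathcal V)\times\big(\mathcal Y\cap C^0(\overline Q)\big)$$
*is of class $C^2$, and $\max_{\overline Q}|\rho|<1$ for every control in $\mathcal O$. For $\bar u\in\mathcal U_\infty$ and $h\in\mathcal U$, the derivatives $(\eta^h,\xi^h):=\mathcal S'(\bar u)h$ and $\mathcal S''(\bar u)[h,h]$ solve (4.1) with, respectively,*
$$(g_1,g_2)=\big(B(h,\bar\rho),0\big)\qquad\text{and}\qquad(g_1,g_2)=\big(2B(h,\xi^h),-F'''(\bar\rho)(\xi^h)^2\big).\tag{4.3}$$

*Proof.* On the open set $\{\max|\rho|<1\}$ of $C^0(\overline Q)$, the map $\rho\mapsto F'(\rho)$ is of class $C^2$ with values in $C^0(\overline Q)\times C^0(\overline\Sigma)$. By (2.3), $B$ is a bounded bilinear map from $\mathcal U\times C^0(\overline Q)$ to $L^2(0,T;\mathcal V^*)$. Hence the map $\mathcal M$ in (3.2) is of class $C^2$, with values in $L^2(0,T;\mathcal V)$, for $u\in\mathcal U$ and $\rho\in\mathcal Y\cap C^0(\overline Q)$ with $\max|\rho|<1$.

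Consider
$$\Phi(y,u):=D(\bar\rho+y)+F'(\bar\rho+y)-\mathcal M(\bar\rho+y,u).$$
By Theorem 3.3 and (3.9), $\Phi$ is a $C^2$ map from a neighborhood of $(0,\bar u)$ in $\mathcal Y_4\times\mathcal U$ into $L^2(0,T;\mathcal L^4)$. We have $\Phi(0,\bar u)=0$, and $\partial_y\Phi(0,\bar u)=D-\mathcal T$ is an isomorphism.

So there is a $C^2$ map $u\mapsto y(u)$, defined near $\bar u$ in $\mathcal U$, with $\Phi(y(u),u)=0$. The functions $\rho:=\bar\rho+y(u)$ and $\mu:=\mathcal M(\rho,u)$ form a separated solution, which equals $\mathcal S(u)$ by uniqueness. We take for $\mathcal O$ the union of these neighborhoods over $\bar u\in\mathcal U_\infty$. Differentiating (2.5)–(2.6) once and twice gives (4.3). ∎

## 5 The optimal control problem

Let $J(u)$ be the value of (1.1) at the control $u$ and its state $\mathcal S(u)$. We write $J(u)=J_0(u)+\frac{\beta_7}2\|u\|_{\mathcal U}^2$. A control is *locally optimal* if it is a local minimizer of $J$ on $\mathcal U_{ad}$ for the norm of $\mathcal U$.

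**Theorem 5.1.** *Assume (A1)–(A5), and let $\beta_7>0$ or $\mathcal U_{ad}$ be bounded in $\mathcal U$. Then (CP) has a solution.*

*Proof.* Minimizing sequences are bounded in $\mathcal U$, and $\mathcal U_{ad}$ is weakly closed. By Theorem 2.3, $J_0$ and $J$ are weakly sequentially lower semicontinuous. ∎

In case (A6)(b), Theorem 3.4 shows that admissible controls may drive the state into a pure phase. Locally optimal controls never do, because (2.7) involves only an $L^1$ norm in time.

**Theorem 5.2.** *Assume (A1)–(A6). Then every locally optimal control $\bar u$ belongs to $\mathcal U_\infty$.*

*Proof.* Only case (b) needs a proof. Put $v:=\bar u-u^0$. For measurable $E\subset(0,T)$ and $0<s\le1$, the control $u_s:=\bar u-s\mathbf 1_Ev$ is admissible, and $\|u_s\|_{\mathcal U}\le\|\bar u\|_{\mathcal U}+\|u^0\|_{\mathcal U}$.

Since $\beta_1=\beta_2=0$ and $|\rho|\le1$, (2.7) provides a constant $L$, independent of $E$ and $s$, such that
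$$J_0(u_s)-J_0(\bar u)\le Ls\int_E\|v\|_2\,dt.$$
For small $s$ we have $J(u_s)-J(\bar u)\ge0$. We divide by $s$ and let $s\searrow0$ to obtain
$$0\le\int_E\Big(L\|v\|_2-\beta_7\int_\Omega\bar u\cdot v\Big)dt\le\int_E\|v\|_2\big(L+\beta_7\|u^0\|_{\mathcal U_\infty}-\beta_7\|v\|_2\big)\,dt.$$
Taking for $E$ the set where the last bracket is negative shows that $\|v(t)\|_2\le L/\beta_7+\|u^0\|_{\mathcal U_\infty}$ a.e. ∎

Now let $\bar u\in\mathcal U_\infty$, keep the notation of Section 4, and put
$$\varphi_\mu:=\big(\beta_1(\bar\mu-\hat\mu_Q),\,\beta_2(\bar\mu_\Gamma-\hat\mu_\Sigma)\big),\qquad\varphi_\rho:=\big(\beta_3(\bar\rho-\hat\rho_Q),\,\beta_4(\bar\rho_\Gamma-\hat\rho_\Sigma)\big),$$
$$\varphi_T:=\big(\beta_5(\bar\rho(T)-\hat\rho_\Omega),\,\beta_6(\bar\rho_\Gamma(T)-\hat\rho_\Gamma)\big).$$
The adjoint problem asks for a pair with
$$p\in L^2(0,T;\mathcal W),\qquad q\in L^2(0,T;\mathcal H),\qquad p+\tau q\in H^1(0,T;\mathcal W^*)\tag{5.1}$$
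such that
$$-\langle\partial_t(p+\tau q),v\rangle+(q,Av+\psi v)-\int_\Omega v\,\bar u\cdot\nabla p=(\varphi_\rho,v)\quad\text{for all }v\in\mathcal W,\text{ a.e. in }(0,T),\tag{5.2}$$
$$Ap=q+\varphi_\mu\quad\text{a.e. in }(0,T),\qquad(p+\tau q)(T)=\varphi_T.\tag{5.3}$$
The source $\varphi_\mu$ is absent from [7]. It has no time derivative in general, so we solve the problem by transposition.

**Theorem 5.3.** *Assume (A1)–(A4), and let $\bar u\in\mathcal U_\infty$. Then (5.1)–(5.3) has a unique solution. For all $(\eta,\xi)\in L^2(0,T;\mathcal H)\times\mathcal Y_2$, with $(g_1,g_2)$ given by (4.1), it satisfies*
$$\int_0^T\big(\langle g_1,p\rangle+(g_2,q)\big)=\int_0^T\big((\varphi_\mu,\eta)+(\varphi_\rho,\xi)\big)+(\varphi_T,\xi(T)).\tag{5.4}$$

*Proof.* By Theorem 4.1, the right-hand side of (5.4) is a bounded linear functional of $(g_1,g_2)$. So exactly one pair $(p,q)\in L^2(0,T;\mathcal W)\times L^2(0,T;\mathcal H)$ satisfies (5.4). The left-hand side of (5.4) equals
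$$\int_0^T\Big((\partial_t\xi,p+\tau q)+(q,A\xi+\psi\xi)-\int_\Omega\xi\,\bar u\cdot\nabla p+(\eta,Ap-q)\Big).$$

**Existence.** Taking $\xi=0$ gives $Ap=q+\varphi_\mu$. Next take $\eta=0$ and $\xi=\chi(t)v$, with $v\in\mathcal W$ and $\chi\in C_c^\infty(0,T)$. This gives (5.2) in the sense of distributions in time. Every term in (5.2) other than the first defines an element of $L^2(0,T;\mathcal W^*)$, so (5.1) holds. Choosing a smooth $\chi$ with $\chi(0)=0$ and $\chi(T)=1$ then gives the terminal condition.

**Uniqueness.** Integration by parts shows that any solution to (5.1)–(5.3) satisfies (5.4) for all $\eta$ and all $\xi\in H^1(0,T;\mathcal W)$ with $\xi(0)=0$. Such $\xi$ are dense in $\mathcal Y_2$, as one sees by expanding in eigenfunctions of $A$. So (5.4) holds in general, and it determines $(p,q)$. ∎

In the setting of [7], the adjoint state constructed there satisfies (5.1)–(5.3), so it coincides with this one.

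By Theorem 4.2, $J$ is of class $C^2$ on $\mathcal O$. The chain rule, (4.3) and (5.4) give, for $\bar u\in\mathcal U_\infty$ and $h\in\mathcal U$,
$$J'(\bar u)h=\int_Q(\bar\rho\,\nabla p+\beta_7\bar u)\cdot h,\qquad J''(\bar u)[h,h]=\beta_7\|h\|_{\mathcal U}^2+\mathcal Q_1(h)+\mathcal Q_2(h),\tag{5.5}$$
where
$$
\begin{aligned}
\mathcal Q_1(h)&:=\int_Q\big(\beta_1|\eta^h|^2+\beta_3|\xi^h|^2\big)+\int_\Sigma\big(\beta_2|\eta^h_\Gamma|^2+\beta_4|\xi^h_\Gamma|^2\big)+\beta_5\int_\Omega|\xi^h(T)|^2+\beta_6\int_\Gamma|\xi^h_\Gamma(T)|^2,\\
\mathcal Q_2(h)&:=2\int_Q\xi^h\,h\cdot\nabla p-\int_0^T\big(F'''(\bar\rho)(\xi^h)^2,q\big).
\end{aligned}
$$
If $\bar u$ is also admissible, we introduce the cone of feasible directions and the critical cone,
$$\mathcal R:=\{s(v-\bar u):s\ge0,\ v\in\mathcal U_{ad}\},\qquad\mathcal C:=\{h\in\overline{\mathcal R}:J'(\bar u)h=0\},$$
where closures are taken in $\mathcal U$. The next result extends the main theorem of [7].

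**Theorem 5.4.** *Assume (A1)–(A6), and let $\bar u$ be locally optimal. Then $\bar u\in\mathcal U_\infty$, its state satisfies (3.10) with $R=\|\bar u\|_{\mathcal U_\infty}$, and the unique solution to (5.1)–(5.3) satisfies*
$$\int_Q(\bar\rho\,\nabla p+\beta_7\bar u)\cdot(v-\bar u)\ge0\qquad\text{for all }v\in\mathcal U_{ad}.\tag{5.6}$$
*Moreover, $J''(\bar u)[h,h]\ge0$ for all $h\in\overline{\mathcal R\cap\mathcal C}$.*

*Proof.* Theorem 5.2 gives $\bar u\in\mathcal U_\infty$, so Theorems 3.3 and 5.3 and formula (5.5) apply. For $h\in\mathcal R$ and small $s>0$,
$$0\le J(\bar u+sh)-J(\bar u)=sJ'(\bar u)h+\tfrac{s^2}2J''(\bar u)[h,h]+o(s^2).$$
This gives (5.6). It also gives the second-order inequality on $\mathcal R\cap\mathcal C$, which extends to the closure by continuity. ∎

For $\beta_7>0$, (5.6) says that $\bar u$ is the $L^2(Q)^3$-projection of $-\beta_7^{-1}\bar\rho\nabla p$ onto $\mathcal U_{ad}$.

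Since $J$ is of class $C^2$ for the norm of $\mathcal U$ itself, the classical contradiction argument (see, e.g., [1]) gives a sufficient condition that involves only this norm.

**Theorem 5.5.** *Assume (A1)–(A5) and $\beta_7>0$. Let $\bar u\in\mathcal U_{ad}\cap\mathcal U_\infty$ satisfy (5.6), and suppose that $J''(\bar u)[h,h]>0$ for all $h\in\mathcal C\setminus\{0\}$. Then there are $c,\varepsilon>0$ such that*
$$J(u)\ge J(\bar u)+c\|u-\bar u\|_{\mathcal U}^2\tag{5.7}$$
*for all $u\in\mathcal U_{ad}$ with $\|u-\bar u\|_{\mathcal U}\le\varepsilon$.*

*Proof.* **Weak continuity.** The form $\mathcal Q_1$ is convex and continuous, and hence weakly lower semicontinuous. The form $\mathcal Q_2$ is weakly sequentially continuous. Indeed, if $h_n\rightharpoonup h$, then $\xi^{h_n}$ is bounded in $C^0(\overline Q)$ and converges to $\xi^h$ in $L^2(0,T;\mathcal H)$. By dominated convergence, $\xi^{h_n}\nabla p\to\xi^h\nabla p$ in $L^2(Q)^3$ and $(\xi^{h_n})^2\to(\xi^h)^2$ in $L^2(0,T;\mathcal H)$.

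**Contradiction argument.** If the claim fails, there are $u_n\in\mathcal U_{ad}$ such that
$$0<t_n:=\|u_n-\bar u\|_{\mathcal U}\to0,\qquad J(u_n)\le J(\bar u)+o(t_n^2),\qquad h_n:=\frac{u_n-\bar u}{t_n}\rightharpoonup h.\tag{5.8}$$
Here $h\in\overline{\mathcal R}$, because $\mathcal R$ is convex. Taylor's formula gives
$$t_nJ'(\bar u)h_n+\tfrac12t_n^2J''(\bar u)[h_n,h_n]\le o(t_n^2).$$
By (5.6), $J'(\bar u)h_n\ge0$. Therefore $J'(\bar u)h=0$ and $\limsup J''(\bar u)[h_n,h_n]\le0$. Since $\|h_n\|_{\mathcal U}=1$, we obtain
$$\beta_7+\mathcal Q_1(h)+\mathcal Q_2(h)\le0.\tag{5.9}$$
Thus $h\in\mathcal C\setminus\{0\}$. As $\|h\|_{\mathcal U}\le1$, (5.9) also gives $J''(\bar u)[h,h]\le0$, a contradiction. ∎

If $\mathcal U_{ad}$ is a closed subspace, then $\mathcal R=\mathcal C=\mathcal U_{ad}$, and Taylor's formula shows that the positivity hypothesis is also necessary for local quadratic growth.

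Our last result shows that quadratic growth does occur, even globally, for a dense set of targets. Its first step is modeled on the proximal analysis of nearest points in [3, Ch. 1].

**Theorem 5.6.** *Assume (A1)–(A6) and $\beta_3,\beta_7>0$, and fix all data except $\hat\rho_Q$. For every $\hat\rho_Q$ in a dense subset of $L^2(Q)$, problem (CP) has exactly one solution $\bar u$, and there is $c>0$ such that (5.7) holds for all $u\in\mathcal U_{ad}$.*

*Proof.* In this proof, $\|\cdot\|_Q$ and $(\cdot,\cdot)_Q$ refer to $L^2(Q)$. We write $J_y$ for the cost with target $\hat\rho_Q=y$, and $\rho^u$ for the order parameter generated by $u$.

**Growth in the state.** Since $|\rho^u|\le1$, the function $V(y):=\min_{\mathcal U_{ad}}J_y$ is locally Lipschitz on $L^2(Q)$. A finite lower semicontinuous function on a Hilbert space has a proximal subgradient on a dense set [3, Ch. 1, Thm. 3.1]. Thus, for every $y$ in a dense set, there are $\zeta\in L^2(Q)$ and $\kappa>0$ such that
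$$V(z)\ge V(y)+(\zeta,z-y)_Q-\kappa\|z-y\|_Q^2\qquad\text{for all }z\text{ near }y.$$
Fix such a $y$, write $J=J_y$, and put $e(u):=\zeta+\beta_3(\rho^u-y)$. Expanding the square in the inequality $J_z(u)\ge V(z)$ gives, for $u\in\mathcal U_{ad}$,
$$J(u)-V(y)\ge(e(u),z-y)_Q-(\kappa+\beta_3/2)\|z-y\|_Q^2 .$$
The functions $e(u)$ are bounded in $L^2(Q)$. So we may take $z=y+\varepsilon e(u)$ with a small $\varepsilon>0$ independent of $u$, and we obtain $J(u)-V(y)\ge\frac\varepsilon2\|e(u)\|_Q^2$. If $\bar u$ is a minimizer, then $e(\bar u)=0$, and hence
$$J(u)\ge J(\bar u)+c\|\rho^u-\bar\rho\|_Q^2\qquad\text{for all }u\in\mathcal U_{ad}.\tag{5.10}$$

**Uniqueness.** By (5.10) and (2.6), all minimizers have the same state. For a fixed state, (2.5) is affine in $u$. So the midpoint of two minimizers generates this state too. Since $\beta_7>0$, strict convexity of $\|\cdot\|_{\mathcal U}^2$ shows that the two minimizers coincide.

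**Growth in the control.** Suppose that there are $u_n\in\mathcal U_{ad}$ with $J(u_n)<J(\bar u)+\frac1n\|u_n-\bar u\|_{\mathcal U}^2$. Since $J(u_n)\ge\frac{\beta_7}2\|u_n\|_{\mathcal U}^2$, the sequence is bounded, and therefore minimizing. By uniqueness, $u_n\rightharpoonup\bar u$. The weak lower semicontinuity of $J_0$ gives $\limsup\|u_n\|_{\mathcal U}\le\|\bar u\|_{\mathcal U}$, so the convergence is strong.

Hence (5.8) holds along a subsequence. By Theorem 5.4, $\bar u$ lies in $\mathcal U_\infty$ and satisfies (5.6). The derivation of (5.9) did not use the positivity hypothesis of Theorem 5.5, so (5.9) holds here as well.

On the other hand, (5.10) gives $\|\rho^{u_n}-\bar\rho\|_Q=o(t_n)$. By Theorem 4.2, $\xi^{h_n}\to0$ in $L^2(Q)$. Thus the continuous function $\xi^h$ vanishes on $\overline Q$, and $\mathcal Q_2(h)=0$. Since $\mathcal Q_1\ge0$ and $\beta_7>0$, this contradicts (5.9). ∎

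## References

[1] E. Casas, F. Tröltzsch: *Second order analysis for optimal control problems: improving results expected from abstract theory.* SIAM J. Optim. **22** (2012), 261–279.

[2] E. Casas, D. Wachsmuth: *A note on existence of solutions to control problems of semilinear partial differential equations.* arXiv:2203.12996.

[3] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: *Nonsmooth Analysis and Control Theory.* Springer, New York (1998).

[4] P. Colli, M. H. Farshbaf-Shaker, G. Gilardi, J. Sprekels: *Second-order analysis of a boundary control problem for the viscous Cahn–Hilliard equation with dynamic boundary condition.* Ann. Acad. Rom. Sci. Ser. Math. Appl. **7** (2015), 41–66.

[5] P. Colli, G. Gilardi, A. Signori, J. Sprekels: *Optimal velocity control of a Brinkman–Cahn–Hilliard system with curvature effects.* arXiv:2601.05820.

[6] P. Colli, G. Gilardi, J. Sprekels: *On a Cahn–Hilliard system with convection and dynamic boundary conditions.* Ann. Mat. Pura Appl. **197** (2018), 1445–1475. Statements are numbered as in arXiv:1704.05337.

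[7] P. Colli, G. Gilardi, J. Sprekels: *Optimal velocity control of a viscous Cahn–Hilliard system with convection and dynamic boundary conditions.* SIAM J. Control Optim. **56** (2018), 1665–1691; arXiv:1709.02335.

[8] P. Colli, G. Gilardi, J. Sprekels: *Optimal velocity control of a convective Cahn–Hilliard system with double obstacles and dynamic boundary conditions: a 'deep quench' approach.* arXiv:1709.03892.

[9] P. Colli, J. Sprekels, F. Tröltzsch: *Optimality conditions for sparse optimal control of viscous Cahn–Hilliard systems with logarithmic potential.* arXiv:2402.18506.

[10] E. B. Davies: *Heat Kernels and Spectral Theory.* Cambridge University Press, Cambridge (1989).

[11] G. Gilardi, J. Sprekels: *Asymptotic limits and optimal control for the Cahn–Hilliard system with convection and dynamic boundary conditions.* arXiv:1803.05331.

[12] A. Giorgini, P. Knopf, J. Stange: *Regularity of a bulk-surface Cahn–Hilliard model driven by Leray velocity fields.* arXiv:2506.18617.

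[13] A. Miranville, S. Zelik: *Robust exponential attractors for Cahn–Hilliard type equations with singular potentials.* Math. Methods Appl. Sci. **27** (2004), 545–582.

[14] A. Novick-Cohen, R. L. Pego: *Stable patterns in a viscous diffusion equation.* Trans. Amer. Math. Soc. **324** (1991), 331–351.

[15] R. O'Neil: *Convolution operators and $L(p,q)$ spaces.* Duke Math. J. **30** (1963), 129–142.

[16] J. Peetre: *Espaces d'interpolation et théorème de Soboleff.* Ann. Inst. Fourier **16** (1966), 279–317.

[17] A. Poiatti, A. Signori: *Regularity results and optimal velocity control of the convective nonlocal Cahn–Hilliard equation in 3D.* arXiv:2304.12074.

[18] E. Rocca, J. Sprekels: *Optimal distributed control of a nonlocal convective Cahn–Hilliard equation by the velocity in three dimensions.* SIAM J. Control Optim. **53** (2015), 1654–1680.

[19] J. Simon: *Compact sets in the space $L^p(0,T;B)$.* Ann. Mat. Pura Appl. (4) **146** (1987), 65–96.
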